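\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{transformation}[thm]{Transformation}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\dist}{\mathcal{P}}
\newcommand{\vc}{\mathrm{val}_c}
\newcommand{\ve}{\mathrm{val}_e}
\newcommand{\win}{\mathrm{Win}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\exptime}{\textnormal{\textsc{ExpTime}}}
\newcommand{\expspace}{\textnormal{\textsc{ExpSpace}}}

\title{On the Winning Probabilities of Games\\ under One Round of Delayed Control}
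\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fränzle, Kröger, Winter, and Zimmermann equip games under delayed control with mixed strategies in which controller learns the outcomes of her own random choices only after the delay. They show that every rational number in $[0,1]$ is a winning probability of controller, and state that environment then wins with the complementary probability. We examine how far these statements extend, using their definition of strategies throughout.

Under delay $2$, the least positive delay, the pairs of values of the two players in $\omega$-regular games are exactly the pairs $(c,e)$ of non-negative algebraic numbers with $c+e\le 1$. So the values need not be complementary. There is even a Büchi game in which both are $0$ under every positive delay. Under delay $2$, the values are computable, and their algebraic degree is at most doubly exponential for conditions given by deterministic parity automata.

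Our lower bounds show that one round of delay suffices to simulate concurrent games with exponentially many states. For every fixed positive delay, controller's value in safety and reachability games can have doubly exponential degree and is \exptime-hard to approximate, and almost sure winning in reachability games is \exptime-complete. Sure winning in the same games takes polynomial time.
\end{abstract}

\section{Introduction}

A controller that communicates with its plant over a network acts on outdated observations. Games under delayed control, due to Chen et al.~\cite{CFL21}, model this situation: two players move through a finite graph, and controller has to choose each action without seeing the last $\delta$ moves.

For deterministic strategies, these games are well understood. Fränzle, Kröger, Winter, and Zimmermann~\cite{FKWZ25} translate them to delay games and back in polynomial time, and thereby obtain tight bounds on winning under all delays. Moreover, a \emph{fixed} delay is cheap. One stores the pending actions in the state and solves a delay-free game of polynomial size~\cite{CFL21}.

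Often, however, neither player wins with a deterministic strategy. It is then natural to randomize and to ask with which probability each player can win. We show that under randomization the smallest positive delay is already expensive, and we describe exactly which probabilities it produces.

\subsection{Mixed Strategies under Delayed Control}

A mixed strategy for controller, as defined in~\cite[Section~5]{FKWZ25}, maps the visible part of the play to a distribution over actions. Her own most recent actions lie in the invisible part. Thus, she knows from which distributions they were drawn, but not what was drawn. This is the situation of a controller whose random choices are made at the actuator and reported back through the delaying channel.

Fränzle et al.\ show that every rational $\theta\in[0,1]$ is controller's winning probability in some $\omega$-regular game~\cite[Lemma~6.1]{FKWZ25}. They add that environment wins with probability $1-\theta$ whenever controller wins with probability $\theta$~\cite[Remark~6.2]{FKWZ25}, and accordingly arrange the undetermined games along an interval. They do not address which other numbers occur, or whether winning probabilities can be computed.

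\subsection{Related Models}

If controller could recall her pending actions, the two probabilities would indeed be complementary, by a theorem of Shmaya~\cite{Shm11}. Games under delay $2$ would then be ordinary concurrent games, which are solved in~\cite{dAM04,dAHK07}. Concurrent reachability games have algebraic values of at most singly exponential degree; see Hansen et al.~\cite{HKL11} for such degree bounds in stochastic games. Asadi and Chatterjee~\cite{AC26} recently showed that every real algebraic number is the value of an absorbing game, as conjectured in~\cite{OV23}.

That imperfect recall can destroy the minimax property has been known since Kuhn~\cite{Kuh53}, and Koller and Megiddo~\cite{KM92} showed that it makes finite game trees NP-hard to solve. On graphs, strategies that do not see their own actions were studied by Cristau, David, and Horn~\cite{CDH10} and by Chatterjee and Doyen~\cite{CD14}. The latter prove almost sure reachability \exptime-complete against a perfectly informed opponent. Their lower bound comes from general partial observation, where information can stay hidden for arbitrarily long. In our setting everything becomes public after one round. Brice et al.~\cite{BHM26} study a related restriction, in which several members of a team randomize independently within the same round.

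\subsection{Our Contributions}

The \emph{value} of a player is the supremum of the winning probabilities that this player can guarantee. All our results refer to the strategies of~\cite{FKWZ25}.

First, we determine the pairs of values that occur under delay $2$ (Theorem~\ref{thm:pairs} and Table~\ref{tab}). The interval of~\cite{FKWZ25} has to be replaced by a triangle, and the rational numbers by the algebraic ones. In particular, Remark~6.2 of~\cite{FKWZ25} fails for the strategies defined there.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
winning condition & pairs $(c,e)$ that occur under delay $2$\\
\midrule
safety & those with $e>0$, and $(1,0)$\\
reachability & those with $c>0$, and $(0,1)$\\
Büchi, co-Büchi, $\omega$-regular & all\\
\bottomrule
\end{tabular}
\caption{The values $c$ of controller and $e$ of environment. In every row, $(c,e)$ ranges over the pairs of non-negative algebraic numbers with $c+e\le1$.}
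\label{tab}
\end{table}

Second, we show that the values under delay $2$ can be compared with a threshold in exponential space and have at most doubly exponential degree, for conditions given by deterministic parity automata (Theorem~\ref{thm:upper}). The difficulty is that the pending distribution is part of the position, so there is a continuum of positions. We prove that the value functions are nevertheless piecewise linear, with a bound on the number of pieces that does not depend on the horizon.

Third, we prove lower bounds for every fixed positive delay. Controller can be forced to keep an entire Turing machine tape in the \emph{distribution} of a single pending action. This gives a value-preserving simulation of succinctly described concurrent games (Lemma~\ref{lem:sim}), with the following consequences.
\begin{itemize}
\item There are safety and reachability games of size polynomial in $n$ in which controller's value has degree $2^{2^n}$ (Theorem~\ref{thm:degree}). So our degree bound is tight up to the polynomial in the top exponent.
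\item Approximating controller's value in safety and reachability games is \exptime-hard. Under delay $2$, so is deciding whether the two values of a reachability game sum to $1$ (Theorem~\ref{thm:hard}).
\item Almost sure winning in reachability games is \exptime-complete (Theorem~\ref{thm:as}).
\end{itemize}
By the first item, the polynomial translations of~\cite{FKWZ25} have no value-preserving analogue for mixed strategies, even if the target may be a concurrent stochastic reachability game.

\section{Preliminaries}

We write $\dist(A)$ for the set of probability distributions on a finite set $A$.

\subsection{Games and Values}

A game $\G$ has a finite set $S$ of states, partitioned into states of controller (she) and of environment (he), and finite action sets $\Sigma_c$ and $\Sigma_e$. The initial state $s_0$ belongs to controller. In each state, the owner picks an action, which determines a successor state owned by the opponent. A play is therefore given by a sequence
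\[ a_0\; b_1a_1\; b_2a_2\;\cdots \qquad (a_t\in\Sigma_c,\ b_t\in\Sigma_e). \]
Controller wins it if the sequence of states is in $\win\subseteq S^\omega$. We assume that $\win$ is given by a deterministic parity automaton, which accepts if the largest color seen infinitely often is even. Safety, reachability, Büchi, and co-Büchi conditions are special cases. The size $|\G|$ is the total number of states, actions, and automaton states.

For $t\ge1$, we call the pair $b_ta_t$ \emph{round $t$}, and we write $h_t$ for the sequence of all actions before that round.

Fix a delay $\delta=2k$ with $k\ge1$. As in~\cite{FKWZ25}, a \emph{mixed strategy for controller} is a pair $(\alpha,\tau_c)$. The word $a_0\cdots a_{k-1}$ is drawn from $\alpha\in\dist(\Sigma_c^k)$ and revealed letter by letter. Every later action is drawn, with fresh randomness, from the distribution that $\tau_c$ assigns to the play so far without its last $\delta$ actions. A \emph{mixed strategy for environment} is a map $\tau_e$, and $b_t$ is drawn from $\tau_e(h_t)$. The values of the players are
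\[
\vc^\delta(\G)=\sup_{(\alpha,\tau_c)}\inf_{\tau_e}\Pr[\win],
\qquad
\ve^\delta(\G)=\sup_{\tau_e}\inf_{(\alpha,\tau_c)}\bigl(1-\Pr[\win]\bigr).
\]
Their sum is at most $1$. Controller wins \emph{almost surely} if one of her strategies wins with probability $1$ against every $\tau_e$.

A mixed strategy is a mixture of pure ones, as all its random choices can be made in advance. Hence, both infima may be restricted to pure strategies. Also, every fixed word $a_0a_1\cdots$ is a pure strategy under every delay. Averaging yields the following.

\begin{rem}\label{rem:word}
If a random word $a_0a_1\cdots$, with arbitrarily correlated letters, wins with probability at least $1-e$ against every $\tau_e$, then $\ve^\delta(\G)\le e$.
\end{rem}

\subsection{Rounds and Coins}

Fix a strategy for controller, and let $p_t$ be the distribution of $a_t$ given $h_t$. The definitions imply three facts.
\begin{itemize}
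\item[(R1)] Given $h_t$, the actions $b_t$ and $a_t$ are independent.
\item[(R2)] For $t\ge k$, the distribution $p_{t+1}$ is determined by $h_tb_t$. Given $h_tb_t$, the actions $a_t$ and $a_{t+1}$ are independent, with distributions $p_t$ and $p_{t+1}$.
\item[(R3)] For $t>k$, controller may choose $p_t$ as an arbitrary function of $h_{t-k}b_{t-k}$.
\end{itemize}
When we bound $\vc^\delta$ from above, environment responds to a fixed strategy. So his choice in round $t$ may depend on $p_t$.

We describe our games by a finite memory that is updated after every round, ignoring $a_0$. Storing $b_t$ in the middle of a round turns such a description into a game of polynomial size. The sinks $\top$ and $\bot$ are winning for controller and environment, respectively. Actions are tuples, and components that play no role in a round are ignored.

We also use random transitions whose probabilities are multiples of some $1/D$. To implement them, each action contains a number modulo $D$, and the sum of the two numbers of a round selects the transition. A player \emph{tosses fairly} by choosing this number uniformly and independently of everything else. By (R1), if one player does so, then the sum is uniform and independent of $h_t$ and of all other components of $b_t$ and $a_t$.

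\section{Games with Prescribed Values}\label{sec:construct}

Let $T$ be the set of pairs $(c,e)$ of non-negative algebraic numbers with $c+e\le1$. To realize these pairs, we need lotteries with algebraic probabilities, and games in which both values are small.

The first lemma is a variant of the theorem of Asadi and Chatterjee~\cite{AC26}. We include a proof because we need each player to be able to fix the outcome distribution exactly.

\begin{lem}\label{lem:lottery}
For every algebraic $\theta\in(0,1)$, there is a gadget with exits $1$ and $0$, and a distribution on the actions of each player, with the following property under every positive delay. If one player uses their distribution independently in every round, then the exits are taken with probabilities $\theta$ and $1-\theta$, whatever the opponent does.
\end{lem}

\begin{proof}
Let $C$ be the companion matrix of the minimal polynomial of $\theta$. As $\theta$ is a simple eigenvalue, there are a real row vector $\ell$ and a real column vector $r$ with $\ell C=\theta\ell$, $Cr=\theta r$, and $\ell r=1$. Write $\ell$ as a convex combination of rational vectors $\ell_i$, and $r$ as a convex combination of rational vectors $r_j$. Choose these so close to $\ell$ and $r$ that
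\[ 0<\ell_iCr_j<\ell_ir_j<2\quad\text{for all } i,j. \]
In each round, controller picks $i$ and environment picks $j$. Exit $1$ is taken with probability $\ell_iCr_j/2$, and exit $0$ with probability $(\ell_ir_j-\ell_iCr_j)/2$. Otherwise, the round is repeated.

Let controller toss fairly and pick $i$ with the weights that average to $\ell$. For every $j$, the gadget is then left with probability $\ell r_j/2>0$, and it is left through exit $1$ with probability $\ell Cr_j/2=\theta\,\ell r_j/2$. This proves the claim for her. The argument for environment is symmetric.
\end{proof}

The next games require controller to be unpredictable and to repeat herself. Group the rounds into \emph{blocks} $(2j-1,2j)$. In each block, controller plays a bit $x$ in the first round and a bit $x'$ in the second, and environment plays some $y$ in the first round. Let $N\in\{1,2,\dots\}\cup\{\infty\}$, with $2^{-\infty}=0$.
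\begin{itemize}
\item In $\RR_N$, we have $y\in\{0,1\}$. If $x\ne x'$, the play moves to $\bot$. If $x=x'\ne y$, controller scores. She wins if and only if she scores $N$ times. This is a reachability game for finite $N$ and a Büchi game for $N=\infty$.
\item In $\Sg_N$, environment either passes or makes a guess $y\in\{0,1\}$. If he passes and $x\neq x'$, the play moves to $\bot$. If he guesses $y\ne x$, it moves to $\top$. If he guesses $y=x$, he scores. He wins if and only if $\bot$ is reached or he scores $N$ times. This is a safety game for finite $N$ and a co-Büchi game for $N=\infty$.
\end{itemize}

\begin{lem}\label{lem:gadgets}
Under every positive delay, the pair $(\vc^\delta,\ve^\delta)$ is $(0,2^{-N})$ for $\Sg_N$ and $(0,0)$ for $\RR_\infty$. Under delay $2$, it is $(2^{-N},0)$ for $\RR_N$.
\end{lem}

\begin{proof}
We start with environment's values. Consider the random word in which $x=x'$ is a fresh uniform bit in each block. In $\RR_N$, it scores with probability $\frac12$ in every block and so wins almost surely. In $\Sg_N$, it loses only if the first $N$ guesses are correct, which has probability at most $2^{-N}$. Remark~\ref{rem:word} gives the upper bounds. In $\Sg_N$, guessing uniformly in every block attains $2^{-N}$ by (R1).

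Now, fix a strategy for controller. In every block that starts in a round $t\ge k$, the bits $x$ and $x'$ are independent given $h_tb_t$, by (R2). Only finitely many blocks start earlier, and none does if $k=1$.

In $\RR_N$, let $y$ be a most likely value of $x$. Given $h_tb_t$, let $\xi\le\frac12$ and $\xi'$ be the probabilities of $x\ne y$ and of $x'\ne y$. Controller scores with probability $\xi\xi'$, and the play moves to $\bot$ with probability at least $(1-\xi)\xi'\ge\xi\xi'$. Summing over blocks, the probability that she ever scores again is at most $\frac12$ from any such block on. Hence, $\vc^\delta(\RR_\infty)=0$ and $\vc^2(\RR_N)\le2^{-N}$. Under delay $2$, she attains this bound with a uniform $x$ and $x'=1-y$, which (R3) permits.

In $\Sg_N$, fix $\varepsilon\in(0,1)$. Environment passes before round $k$. Afterwards, he makes his $i$-th guess as soon as one value of $x$ has probability at least $1-\varepsilon2^{-i}$, and he guesses that value. While he waits for this guess, each block leads to $\bot$ with probability at least $\varepsilon2^{-i}$. So, almost surely, he does not wait forever outside $\bot$. He errs with total probability at most $\varepsilon$, and thus $\vc^\delta(\Sg_N)\le\varepsilon$.
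\end{proof}

\begin{rem}
The discussion in~\cite[Section~6]{FKWZ25} treats environment as delayed too, although the formal definition shows him the whole play. Both values of $\RR_\infty$ remain $0$ if he is also subject to delay $\delta$. His value can only decrease. His response above is pure and uses only $p_t$, which he can compute from the delayed play and his own earlier actions.
\end{rem}

\begin{thm}\label{thm:construct}
Let $(c,e)\in T$.
\begin{enumerate}
\item There are a Büchi game and a co-Büchi game with values $(c,e)$ under every positive delay.
\item If $e>0$ or $c=1$, there is a safety game with values $(c,e)$ under every positive delay.
\item If $c>0$ or $e=1$, there is a reachability game with values $(c,e)$ under delay $2$.
\end{enumerate}
\end{thm}

\begin{proof}
The pairs $(1,0)$ and $(0,1)$ are trivial. Otherwise, Lemma~\ref{lem:gadgets} provides a game $\G_0$ of the required type whose values satisfy $c_0\le c$, $e_0\le e$, and $c_0+e_0<1$. Let
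\[ \lambda=\frac{1-c-e}{1-c_0-e_0}\in[0,1]. \]
The numbers $c-\lambda c_0$, $e-\lambda e_0$, and $\lambda$ are algebraic and non-negative, and they sum to $1$. Using at most two lotteries from Lemma~\ref{lem:lottery}, we move to $\top$, $\bot$, and $\G_0$ with these probabilities. The lotteries use the first round of each block and idle in the second. They and $\G_0$ read separate components of the actions.

Each player can enforce the three probabilities by playing the lottery distributions in all rounds. In particular, the winner of plays that stay in a lottery is irrelevant. The four bounds in the proof of Lemma~\ref{lem:gadgets} hold from whichever block $\G_0$ is entered: environment sees the entry, and the random word and controller's strategy treat all blocks alike. So the values are $(c-\lambda c_0)+\lambda c_0=c$ and $(e-\lambda e_0)+\lambda e_0=e$.
\end{proof}

\section{Solving Games under One Round of Delay}\label{sec:upper}

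In this section, we fix $\delta=2$ and show that no other pairs occur. After taking a product of polynomial size, we may assume that the winning condition is a parity condition on the set $Q$ of controller's states, given by $\Omega\colon Q\to\{0,\dots,d-1\}$. We write $qab$ for the state reached from $q\in Q$ by the actions $a$ and $b$.

\subsection{A Game of Perfect Information}

The game $\HH$ has the positions $Q\times\dist(\Sigma_c)$. A \emph{turn} from $(q,p)$ proceeds as follows. Controller announces $r\in\dist(\Sigma_c)$, then $a$ is drawn from $p$, and then environment picks $b$. The next position is $(qab,r)$. The winning condition is the parity condition of $\G$.

A mixed strategy $(\alpha,\tau_c)$ in $\G$ amounts to an initial position $(s_0,\alpha)$ together with a pure strategy in $\HH$. Once it is fixed, the announcements are determined by the actions, so environment has the same pure responses in both games.

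For a function $X$ from positions to $[0,1]$, let
\[ (FX)(q,p)=\sup_{r\in\dist(\Sigma_c)}\ \sum_{a\in\Sigma_c}p(a)\min_{b\in\Sigma_e}X(qab,r). \]
We define monotone maps $\Psi_0,\dots,\Psi_d$ on tuples of such functions. First,
\[ \Psi_0(X_0,\dots,X_{d-1})(q,p)=(FX_{\Omega(q)})(q,p). \]
Then, $\Psi_{j+1}(X_{j+1},\dots,X_{d-1})$ is the greatest fixed point of $X\mapsto\Psi_j(X,X_{j+1},\dots,X_{d-1})$ if $j$ is even, and the least one if $j$ is odd. So $V=\Psi_d$ is a function on positions.

The next lemma is an instance of the usual fixed-point characterization of stochastic parity games (cf.~\cite{dAM04,Mio12}). As $\HH$ is infinite, we recall the argument.

\begin{lem}\label{lem:fix}
$\vc^2(\G)=\sup_pV(s_0,p)$.
\end{lem}

\begin{proof}
Let $\HH_j(X_j,\dots,X_{d-1})$ be the variant of $\HH$ that stops after the first turn starting at a color $i\ge j$, and then pays controller the value of $X_i$ at the new position. Infinite plays pay $1$ or $0$ according to the parity condition. We show by induction on $j$ that, from every position, both players can guarantee the expected payoff $\Psi_j(X_j,\dots,X_{d-1})$ up to any $\varepsilon>0$ with pure strategies. The case $j=0$ concerns a single turn, and the case $j=d$ implies the lemma.

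Let $j$ be even; for odd $j$, exchange the players. Write $\bar X=(X_{j+1},\dots,X_{d-1})$ and $Y=\Psi_{j+1}(\bar X)$. Cut a play of $\HH_{j+1}(\bar X)$ after every turn that starts at color $j$. In the $m$-th piece, controller plays $\varepsilon2^{-m}$-optimally for $\HH_j(Y,\bar X)$, a game of value $Y$. Let $Z_m$ be the value of $Y$ at the $m$-th cut if that cut exists, and the payoff of the play otherwise. The expectation of $Z_m$ is at least the initial value of $Y$ minus $\varepsilon$. A play with infinitely many cuts pays $1$, so the payoff is always at least $\limsup_m Z_m$. By Fatou's lemma, controller guarantees $Y-\varepsilon$.

For each position, let $W$ be the infimum of the upper bounds that environment can guarantee in $\HH_{j+1}(\bar X)$. He can play almost optimally for $\HH_j(W,\bar X)$ until the first cut, and almost attain $W$ from there. Hence, $W\le\Psi_j(W,\bar X)$, and the Knaster--Tarski theorem gives $W\le Y$.
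\end{proof}

\subsection{Bounding the Number of Linear Pieces}

Let $m=|\Sigma_c|(|\Sigma_e|+2)$ and $J=2^m$. Let $\K$ be the set of functions of the form
\[ X(q,p)=\max_{1\le i\le J}\langle w_{q,i},p\rangle\qquad\text{with } w_{q,i}\in[0,1]^{\Sigma_c}. \]
It contains the constants $0$ and $1$. As a continuous image of a cube, it is compact in the supremum norm.

One might expect each application of $F$ to multiply the number of linear pieces. The key observation is that this number never exceeds $J$. The reason is that controller's choice is a \emph{reverse convex} program, and we use the argument by which Hillestad and Jacobsen~\cite{HJ80} show that the feasible sets of such programs have polyhedral convex hulls.

\begin{lem}\label{lem:pieces}
If $X\in\K$, then $FX\in\K$.
\end{lem}

\begin{proof}
Fix $q$. Let $Z$ be the set of $(r,w)\in\mathbb{R}^{\Sigma_c}\times\mathbb{R}^{\Sigma_c}$ with $\sum_ar(a)=1$ that satisfy the $m$ constraints
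\[ r(a)\ge0,\qquad w(a)\ge0,\qquad X(qab,r)-w(a)\ge0\qquad(a\in\Sigma_c,\ b\in\Sigma_e). \]
Each constraint has the form $g\ge0$ for a continuous convex function $g$. The set $Z$ is non-empty and compact, all its vectors $w$ lie in $[0,1]^{\Sigma_c}$, and
\[ (FX)(q,p)=\max_{(r,w)\in Z}\langle w,p\rangle . \]
The maximum is attained at an extreme point of the convex hull of $Z$, and these extreme points belong to $Z$. So it suffices to show that no two of them have the same set of tight constraints.

Suppose $z\neq z'$ in $Z$ have the same tight constraints, and let $z''=z+\varepsilon(z-z')$ for a small $\varepsilon>0$. The point $z''$ satisfies the equation $\sum_a r(a)=1$. By continuity, it satisfies all constraints that are not tight at $z$. For a tight constraint $g$, convexity yields
\[ 0=g(z)\le\frac{\varepsilon g(z')+g(z'')}{1+\varepsilon}=\frac{g(z'')}{1+\varepsilon}. \]
Thus, $z''\in Z$. As $z$ lies strictly between $z'$ and $z''$, it is not extreme.
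\end{proof}

\begin{lem}\label{lem:closed}
Each $\Psi_j$ maps tuples over $\K$ to $\K$. In particular, $V\in\K$.
\end{lem}

\begin{proof}
We also show, in the same induction, that $\Psi_j$ is $1$-Lipschitz on these tuples in the supremum norm. For $j=0$, both claims follow from Lemma~\ref{lem:pieces} and the definition of $F$.

For the step, fix parameters $\bar X$ in $\K$. Iterate $X\mapsto\Psi_j(X,\bar X)$, starting from $1$ if $j$ is even and from $0$ if $j$ is odd. The iterates form a monotone sequence in the compact set $\K$, so they converge uniformly to some $Y\in\K$. By continuity, $Y$ is a fixed point. For even $j$, every fixed point is below all iterates, and for odd $j$, it is above them. Hence, $Y=\Psi_{j+1}(\bar X)$. Each iterate is $1$-Lipschitz in $\bar X$, and therefore so is $Y$.
\end{proof}

\subsection{Algebraicity and Decidability}

All fixed points are now described by finitely many real numbers, so we can apply quantifier elimination. The space bound below is the standard consequence of Renegar's bound on parallel time.

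\begin{prop}[\cite{Ren92}]\label{prop:ren}
Let $\varphi$ be a prenex formula over the ordered field of reals with at most one free variable, $\beta$ quantifier blocks of at most $N$ variables each, and $s$ atoms, which are integer polynomial constraints of degree at most $2$. Then, $\varphi$ is equivalent to a quantifier-free formula whose polynomials have integer coefficients and degree at most $(2s)^{(2N)^{O(\beta)}}$. If $\varphi$ is a sentence, it can be decided in space polynomial in its length and in $(2N)^\beta$.
\end{prop}

\begin{thm}\label{thm:upper}
Let the winning condition of $\G$ be given by a deterministic parity automaton. Then, $\vc^2(\G)$ and $\ve^2(\G)$ are algebraic numbers of degree at most $2^{2^{|\G|^{O(1)}}}$. Comparing them with a given rational number, and deciding whether they sum to $1$, are in \expspace.
\end{thm}

\begin{proof}
Encode a member of $\K$ by its $|Q|\cdot J\cdot|\Sigma_c|$ coefficients. Using the set $Z$ from Lemma~\ref{lem:pieces}, the relations $X\le Y$ and $Y=\Psi_0(X_0,\dots,X_{d-1})$ are defined by formulas of exponential size with a constant number of quantifier blocks and atoms of degree at most $2$.

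By Lemma~\ref{lem:closed}, extremal fixed points can be identified within $\K$. For odd $j$, we have $Y=\Psi_{j+1}(\bar X)$ if and only if
\[ Y=\Psi_j(Y,\bar X)\ \wedge\ \forall Y'\in\K\,\bigl(Y'=\Psi_j(Y',\bar X)\rightarrow Y\le Y'\bigr), \]
and dually for even $j$. Each step multiplies the size by a constant and adds a constant number of quantifier blocks. By Lemma~\ref{lem:fix}, the number $\vc^2(\G)$ is thus defined by a formula of size $2^{|\G|^{O(1)}}$ with $O(d)$ blocks.

For $\ve^2(\G)$, we may restrict controller to pure strategies. These are exactly the rules that determine each $a_t$ from $b_1,\dots,b_{t-1}$. So $\ve^2(\G)$ is environment's value in the finite concurrent parity game in which, after $a_0$, the actions $b_t$ and $a_t$ are chosen simultaneously. By~\cite{dAM04}, the value vector of such a game is the nested fixed point, with one level per color, of the operator that takes values of one-round matrix games. It is therefore defined by a formula of the same shape.

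A number defined by a quantifier-free formula is a root of one of its non-zero polynomials. All claims now follow from Proposition~\ref{prop:ren}.
\end{proof}

\begin{thm}\label{thm:pairs}
The pairs $(\vc^2(\G),\ve^2(\G))$ of safety, reachability, Büchi, co-Büchi, and $\omega$-regular games are exactly those listed in Table~\ref{tab}.
\end{thm}

\begin{proof}
All listed pairs occur by Theorem~\ref{thm:construct}, and all pairs lie in $T$ by Theorem~\ref{thm:upper}. It remains to justify the two exclusions.

Let $\G$ be a safety game with $\vc^2(\G)<1$. Then, no pure strategy wins surely. By König's lemma, there is an $N$ such that every pure strategy has a consistent play that is lost within $N$ rounds. Playing uniformly, environment thus guarantees $|\Sigma_e|^{-N}>0$.

Let $\G$ be a reachability game with $\ve^2(\G)<1$. Then, environment does not win the delay-free game. So controller has a delay-free strategy that wins within some number $N$ of her moves. Uniform play follows it with probability $|\Sigma_c|^{-N}>0$.
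\end{proof}

\section{From Tape Games to Games under Delayed Control}\label{sec:sim}

The number $J$ is exponential in the number of actions. We now show that a pending distribution can indeed be made to carry exponentially many states.

A \emph{tape game} $\M$ has a finite set $U$ of control states with an initial state $u_0$, and $n\ge1$ cells that hold one bit each, initially $0$. It further has finite sets $A$ and $B$ of moves, a map $\cell\colon U\to\{1,\dots,n\}$, and a transition function
\[ \Delta\colon U\times\{0,1\}\times A\times B\to\dist\bigl((U\cup\{\top,\bot\})\times\{0,1\}\bigr) \]
with rational probabilities. In a configuration $(u,z)\in U\times\{0,1\}^n$, controller and environment simultaneously choose $\mathsf a\in A$ and $\mathsf b\in B$. Then, $(u',x')$ is drawn from $\Delta(u,z_{\cell(u)},\mathsf a,\mathsf b)$, the bit $x'$ is written to $\cell(u)$, and the control moves to $u'$. Controller wants to reach $\top$. The size $|\M|$ is $|U|+n+|A|+|B|$ plus the least common denominator of the probabilities.

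We call $\M$ \emph{stopping} if $\top$ or $\bot$ is reached almost surely even when an adversary supplies both the moves and the bits that are read. For a stopping tape game, we use the following classical facts~\cite{Sha53,Eve57}. The values $\nu(u,z)$ are the unique numbers with $\nu(\top,\cdot)=1$ and $\nu(\bot,\cdot)=0$ such that $\nu(u,z)$ is the value of the matrix game that pays the expected $\nu$ of the next configuration. We call optimal mixed moves in these matrix games \emph{locally optimal}. The value of $\M$ is $\nu(u_0,0^n)$.

A \emph{literal} is a pair $(i,y)$ of a cell and a bit. It is \emph{true} for a tape $z$ if $z_i=y$. In our simulation, controller is supposed to play a uniformly random true literal in every round, while the game remembers only the last one. By (R2), she does not know which literal that was. So she risks a contradiction whenever she changes any cell.

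\begin{transformation}\label{trans}
Let $\M$ be a tape game, $k\ge1$, and $\kappa,\eta\in[0,1]$ rational. A play of $\G(\M,k,\kappa,\eta)$ is a sequence of \emph{attempts}. An attempt starts with $k$ idle rounds, followed by \emph{phases} of $k+1$ rounds each. Each phase has a configuration $(u,z)$, the first one being $(u_0,0^n)$. The game stores $u$, but not $z$.

\emph{Steps.} In the first round of a phase, controller announces a bit $x$, the players choose moves $\mathsf a$ and $\mathsf b$, and $(u',x')$ is drawn from $\Delta(u,x,\mathsf a,\mathsf b)$. The \emph{drawn configuration} consists of $u'$ and of $z$ with $x'$ written to $\cell(u)$. If $u'\in U$, this is the configuration of the next phase. Otherwise, the phase is followed by a \emph{final round}, which moves to the sink $u'$ with probability $\eta$ and else starts a new attempt.

\emph{Literals.} In every round of a phase, controller plays a literal. Some cells have a \emph{prescribed} bit, and some cells are \emph{compared}:
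\begin{itemize}
\item In the first round of the first phase, $0$ is prescribed for all cells, and no cell is compared.
\item In the first round of a later phase, the bit just written is prescribed for its cell, and all other cells are compared.
\item In all other rounds of a phase, all cells are compared. In the second round, the announced bit $x$ is also prescribed for $\cell(u)$.
\end{itemize}
The literal $(i,y)$ is a \emph{fault} if $1-y$ is prescribed for $i$, or if $i$ is compared and the previous literal was $(i,1-y)$. A fault leads to $\bot$.

\emph{Challenges.} In every round of a phase, environment may challenge a cell $i$. This overrides the other rules for that round. If the literal of the round concerns $i$, the play moves to $\top$. If not, it moves to $\bot$ with probability $\kappa$ and else starts a new attempt.
\end{transformation}

The game can be built in time polynomial in $|\M|$, $k$, and the denominators of $\kappa$ and $\eta$. Challenges prevent controller from neglecting a cell. A small $\eta$ makes the outcome of a single attempt too insignificant to be worth the risk of a fault.

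\begin{lem}\label{lem:sim}
Let $\M$ be a stopping tape game with value $\theta\in[\gamma,1-\gamma]$, where $1/\gamma\ge2$ is an integer. Let
\[ \kappa=\frac{\gamma}{2n},\qquad \mu=\frac{\kappa\gamma}{4},\qquad \eta=\frac{\gamma\mu^2}{8}. \]
Then, $\vc^{2k}(\G(\M,k,\kappa,\eta))=\theta$, both when controller has to reach $\top$ and when she has to avoid $\bot$.
\end{lem}

\begin{proof}
Note that $\eta\le\mu\le\kappa\le\gamma$ and $\mu\le\frac14$. The \emph{gain} of an attempt is $1-\theta$ if it ends in $\top$, it is $-\theta$ if it ends in $\bot$, and it is $0$ otherwise.

Suppose one player tosses fairly. As $\M$ is stopping, every attempt almost surely ends by a challenge, a fault, or a final round. So it ends in a sink with probability at least $\eta$. Consequently, a sink is reached almost surely, and the expected sum of all gains is $\Pr[\top]-\theta$. It therefore suffices to show two things, conditioned on any history at the start of an attempt: controller can make the expected gain non-negative, and against any fixed strategy environment can make it non-positive. Both will toss fairly.

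The \emph{potential} of a configuration $(u,z)$ is $\eta(\nu(u,z)-\theta)$. It lies in $[-\eta,\eta]$ and is initially $0$. For a terminal configuration, it equals the expected gain of the final round.

\medskip\noindent\emph{Controller's strategy.}
Suppose round $t$ belongs to a phase. Then, its attempt started in round $t-k$ or earlier, and the configuration $(u,z)$ of the phase is initial or was drawn before round $t-k$. So, by (R3), controller may use $(u,z)$ in round $t$. She plays a uniformly random true literal, announces $z_{\cell(u)}$, and picks a locally optimal move, all independently. She never commits a fault. A challenge has expected gain at least
\[ (1-\theta)/n-\kappa\theta\ \ge\ \gamma/n-\kappa\ =\ \kappa\ \ge\ \eta. \]

Let $Y_0=0$, and let $Y_j$ be the potential of the configuration drawn in phase $j$, or $\eta$ if a challenge has prevented the drawing. Freeze the sequence at a terminal configuration. By local optimality and (R1), it is a bounded submartingale. The expected gain is at least $\mathbb{E}[\lim_jY_j]\ge0$.

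\medskip\noindent\emph{Environment's response.}
Fix a strategy for controller. Call $p_t$ \emph{thin} if the two literals of some cell have total probability less than $\mu$. Call a literal \emph{heavy} for $p_t$ if it has probability at least $\mu/2$. In a round $t$ of a phase, environment challenges if and only if $p_t$ is thin, and he then picks a cell witnessing this. His moves are locally optimal for the configuration of the phase.

Each of his challenges has expected gain at most
\[ \mu-(1-\mu)\kappa\gamma=\mu-4\mu(1-\mu)\le-2\mu\le-\eta. \]
A fault gains $-\theta\le-\gamma$, and a final round gains at most $\eta$ in expectation. Hence, the expected gain is at most $\eta$ given any $h_t$ within the attempt.

Call a round $t$ of a phase \emph{critical} in the following cases.
\begin{itemize}
\item[(a)] The distribution $p_t$ is thin.
\item[(b)] It is not thin, and some heavy literal contradicts a prescription of round $t$.
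\item[(c)] Neither $p_t$ nor $p_{t+1}$ is thin, and there are a bit $y$ and a cell $i$, due to be compared in round $t+1$, such that $(i,y)$ is heavy for $p_t$ and $(i,1-y)$ is heavy for $p_{t+1}$.
\end{itemize}
Cases (a) and (b) are determined by $h_t$. The cells due to be compared in round $t+1$ are also determined by $h_t$, as phases have at least two rounds. By (R2), case (c) is therefore determined by $h_tb_t$.

Given the information that determines the respective case, the expected gain is at most $-\eta$. We have shown this for (a). In case (b), a fault occurs in round $t$ with probability at least $\mu/2$. In case (c), there is no challenge in rounds $t$ and $t+1$, and by (R2) one of them contains a fault with probability at least $\mu^2/4$. In both cases, the expected gain is at most $-\gamma\mu^2/4+\eta=-\eta$.

Define $L=-\eta$ if the attempt contains a critical round or a fault. Otherwise, the attempt almost surely reaches its final round, and we let $L$ be the potential of the terminal configuration. Conditioning on the first critical round shows that the expected gain is at most $\mathbb{E}[L]$.

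We claim that if no round of the attempt up to and including $t$ is critical, then all true literals are heavy in round $t$. Consider a first violation, say for cell $i$. As $p_t$ is not thin, the false literal of $i$ is heavy. If $i$ is not compared in round $t$, then its true bit is prescribed, and (b) applies. If $i$ is compared, then its content is the same as in round $t-1$, where the true literal was heavy. So (c) applies to round $t-1$. This proves the claim.

After a false announcement, a true literal contradicts a prescription in the second round of the phase. By the claim and (b), an attempt without critical rounds and faults thus contains only true announcements.

Finally, let $Y_0=0$, and let $Y_j$ be the potential of the configuration drawn in phase $j$. Set $Y_j=-\eta$ instead if a challenge, a fault, or a false announcement has occurred up to that point, and freeze the sequence at a terminal configuration. By (R1), local optimality bounds the next expected potential by the current one, for each action of controller with a true announcement. Replacing a potential by $-\eta$ can only lower it. So $(Y_j)$ is a bounded supermartingale. By the previous paragraph, $L\le\lim_jY_j$, and hence $\mathbb{E}[L]\le0$.
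\end{proof}

\section{Lower Bounds}

We now apply Transformation~\ref{trans} to particular tape games.

\subsection{Algebraic Degree}

We first show that the doubly exponential bound in Theorem~\ref{thm:upper} cannot be avoided.

\begin{thm}\label{thm:degree}
For all $n,k\ge1$, there are a safety game and a reachability game of size polynomial in $n$ and $k$ in which controller's value under delay $2k$ is
\[ \tfrac13\cdot 2^{1/2^{2^n}}. \]
This number has degree $2^{2^n}$.
\end{thm}

\begin{proof}
Consider a tape game whose cells hold a binary counter. In its main control state, the moves have the following effect, with controller choosing the row:
\begin{center}
\begin{tabular}{c|cc}
 & $1$ & $2$\\ \hline
$1$ & $\frac13$ advance, $\frac13$ repeat, $\frac13\,\bot$ & $\frac13$ advance, $\frac23\,\bot$\\[2pt]
$2$ & $\bot$ & $\top$
\end{tabular}
\end{center}
To advance, the game increments the counter in at most $n$ steps and returns to the main state, or moves to $\top$ on overflow. Every visit to the main state ends the game with probability at least $\frac13$, so the tape game is stopping.

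We claim that the value is $v_j=2^{2^{-j}}-1$ when $j$ advances remain. We have $v_0=1$. For $j\geq1$, put $v=v_j$, so that $v_{j-1}=v^2+2v$. Subtracting $v$ from all entries of the matrix game gives
\[
\begin{pmatrix}(v_{j-1}+v)/3-v & v_{j-1}/3-v\\ -v & 1-v\end{pmatrix}
=\begin{pmatrix}v^2/3 & -v(1-v)/3\\ -v & 1-v\end{pmatrix}.
\]
Mixing the rows in the ratio $3:v$ yields the zero vector, and so does mixing the columns in the ratio $(1-v):v$. Thus, the numbers $v_j$ solve the equations that characterize the values.

Add an initial step that moves to $\top$, to $\bot$, and to the main state with probability $\frac13$ each. The value becomes $(1+v_{2^n})/3\in[\frac13,\frac23]$, and we apply Lemma~\ref{lem:sim} with $\gamma=\frac13$. The claim on the degree holds since $x^{2^{2^n}}-2$ is irreducible by Eisenstein's criterion.
\end{proof}

\begin{rem}
The value of a concurrent reachability game with $s$ states and actions and rational transition probabilities is a single least fixed point. By Proposition~\ref{prop:ren}, it has degree at most $2^{s^{O(1)}}$. Any such game with the value from Theorem~\ref{thm:degree} therefore has $s\ge2^{\Omega(n)}$. This rules out a value-preserving translation of polynomial size, without any complexity-theoretic assumption.
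\end{rem}

\subsection{Approximation and Determinacy}

Recall that acceptance by alternating Turing machines with polynomial space is \exptime-hard~\cite{CKS81}. We may assume a binary tape, binary branching, and termination of all branches within $2^s$ steps for a polynomially bounded $s$. A machine and an input then yield a tape game $\M_0$ of polynomial size with deterministic transitions. It first writes the input, and it keeps the machine state and the head position in its control. Controller resolves the existential choices and environment the universal ones. If the input is accepted, controller can force $\top$. Otherwise, environment can force $\bot$.

\begin{thm}\label{thm:hard}\hfill
\begin{enumerate}
\item Fix a positive even delay $\delta$ and $\varepsilon\in(0,\frac12)$. Distinguishing $\vc^\delta(\G)\ge1-\varepsilon$ from $\vc^\delta(\G)\le\varepsilon$ is \exptime-hard, both for safety games and for reachability games.
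\item Deciding whether $\vc^2(\G)+\ve^2(\G)=1$ is \exptime-hard for reachability games.
\end{enumerate}
\end{thm}

\begin{proof}
For the first item, choose $\gamma=2^{-g}\le\varepsilon/2$. After each step of $\M_0$, insert a chain of $s+g$ fair coins that leads to $\bot$ if all show heads, and otherwise resumes the computation. This makes the tape game stopping and lowers its value by at most $\gamma$. Also add an initial step that moves to $\top$ and to $\bot$ with probability $\gamma$ each. The value now lies in $[1-2\gamma,1-\gamma]$ if the input is accepted, and it equals $\gamma$ otherwise. Apply Lemma~\ref{lem:sim}.

For the second item, take the reachability game $\G$ just constructed for $\delta=2$ and $\varepsilon=\frac14$. Build a new game as follows. In round $1$, environment may have the play decided by a fair coin. If he does not, controller chooses in round $2$ between $\G$ and the game $\RR_2$ of Section~\ref{sec:construct}.

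Environment's value is $\frac12$. He gets this much from the coin. He gets no more by Remark~\ref{rem:word}, applied to a random word that tosses fairly, chooses $\RR_2$, and wins there almost surely. If the input is accepted, controller guarantees $\frac12$ by choosing $\G$. If it is rejected, environment declines the coin and holds her to $\frac14$ in either game, with the responses from Lemmas~\ref{lem:sim} and~\ref{lem:gadgets}. So the values sum to $1$ exactly if the input is accepted.
\end{proof}

\subsection{Almost Sure Winning}

For almost sure winning, the notion studied in~\cite[Section~5]{FKWZ25}, we obtain matching bounds.

\begin{thm}\label{thm:as}
For every fixed positive even delay $\delta=2k$, the following problem is \exptime-complete: Given a reachability game $\G$, does controller win $\G$ almost surely under delay $\delta$?
\end{thm}

\begin{proof}
For hardness, consider $\G(\M_0,k,0,1)$ with target $\top$. If the input is accepted, controller plays as in Lemma~\ref{lem:sim}, taking her moves from a positional winning strategy for $\M_0$. The play never reaches $\bot$, and every attempt ends in $\top$ with probability at least $1/n$. So she wins almost surely.

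Let the input be rejected, and fix a strategy for controller. Environment follows a positional winning strategy for $\M_0$. He challenges exactly when some cell has probability $0$ under $p_t$, and he picks such a cell. His challenges never lead to $\top$. If $\bot$ has positive probability, we are done, so assume it has not.

We show by induction that, along histories of positive probability, the literals of positive probability in an unchallenged round of a phase are exactly the true ones. As every cell has positive probability, it suffices to exclude false literals. A false literal of a cell that is not compared contradicts a prescription. A false literal of a compared cell contradicts a literal that had positive probability in the previous round. By (R2), the current distribution, and hence the absence of a challenge, does not depend on which literal was drawn there. In both cases, $\bot$ would have positive probability.

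For the same reason, a false announcement is always followed by a challenge. Thus, every attempt that reaches its final round has simulated $\M_0$ correctly and does not end in $\top$. So $\top$ has probability $0$.

For membership, assume that the target is an absorbing set of states. We build a finite turn-based stochastic game with positions $(q,P)$, where $q$ is a state of controller and $\emptyset\ne P\subseteq\Sigma_c^k$ is the support of the pending actions. Controller picks the initial $P$. At $(q,P)$, she picks a non-empty $C\subseteq\Sigma_c$. Then, chance picks uniformly a letter $a$ with which some word in $P$ begins, and environment picks $b$. The next position is
\[ \bigl(qab,\ \{wa'\mid aw\in P,\ a'\in C\}\bigr). \]
For fixed $k$, this game has exponential size, and almost sure reachability in it is decidable in time polynomial in that size~\cite{dAHK07}.

If controller wins it almost surely, she does so with a pure positional strategy. Using uniform distributions on the chosen sets wins $\G$ almost surely, as the chance moves have the same supports and their probabilities are bounded away from $0$.

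Conversely, take an almost surely winning strategy for $\G$. Collect all positions that arise with positive probability against some strategy of environment, together with the supports $C$ used there. These moves never leave the collection. From no collected position can environment surely avoid the target against these moves, since he could then do so in $\G$ after a history of positive probability. Hence, the attractor strategy over these moves reaches the target with positive probability within a bounded number of steps, from every collected position. It therefore wins almost surely.
\end{proof}

\section{Conclusion}

We have determined the pairs of values of $\omega$-regular games under one round of delayed control, for the mixed strategies of~\cite{FKWZ25}. They are the algebraic points of a triangle, and they are computable. The values need not be complementary, because controller cannot correlate consecutive random actions. The same restriction lets a game store a tape in a pending distribution. As a result, one round of delay raises the algebraic degree, and the complexity of almost sure reachability, by an exponential compared with concurrent games.

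Our lower bounds hold for every fixed positive delay, except for the one on determinacy, which we proved for delay $2$. The upper bounds on values are proved for delay $2$ only, as Lemma~\ref{lem:pieces} needs the next position to be independent of the old pending distribution. The lower bounds also use growing action sets. Under delay $2$ with fixed action sets and a fixed number of colors, $J$ is constant, and both bounds of Theorem~\ref{thm:upper} drop by one exponential. Finally, a gap between \exptime\ and \expspace\ remains for the threshold problem under delay $2$. By Lemma~\ref{lem:sim}, any better upper bound would also apply to stopping tape games.

\end{document}
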